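# Clipping More Gradients Raises the Breakdown Point of Robust Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive Robust Clipping (ARC) defends against $f$ adversarial workers out of $n$ by clipping about $2f$ gradients before aggregating them. We ask how many gradients must be clipped to stop the adversary from making training diverge. We consider smooth, strongly convex local losses with condition number $\chi$. The standard order-optimal aggregation rules diverge once $f/n$ exceeds a constant multiple of $1/\chi$, with or without ARC. Beyond that point, clipping $\Theta(\chi f^2/n)$ gradients is necessary and sufficient. This raises the breakdown point to $\Theta(1/\sqrt\chi)$, which no symmetric aggregation rule improves. The gain has a price that we determine up to constants: a rule that never steps away from a common minimizer needs a robustness coefficient of order $f/n+\chi f^2/n^2$. An optimal robustness coefficient and an optimal breakdown point are therefore incompatible for all translation- and scale-equivariant rules.

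## 1 Introduction

In robust distributed gradient descent (Robust-DGD), a server collects one gradient from each of $n$ workers, $f$ of whom may be adversarial, and combines them with an aggregation rule. Classical rules include the coordinate-wise trimmed mean (CWTM) and median (CWMed) (Yin et al., 2018), the geometric median (GM) (Chen et al., 2017), and Multi-Krum (MK) (Blanchard et al., 2017). Rules are usually ranked by their *robustness coefficient* $\kappa$. Applying nearest-neighbor mixing (NNM) first brings $\kappa$ down to the optimal order $f/n$ (Allouah et al., 2023a).

These order-optimal rules can still collapse in practice. Allouah et al. (2025) respond with ARC, which clips the $k=\lfloor 2f(n-f)/n\rfloor$ longest gradients. ARC preserves the order of $\kappa$ and keeps the output no longer than the longest honest gradient. In experiments, it raises the number of adversaries that training survives.

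Two points remain unexplained. First, the guarantee of ARC beyond the classical breakdown point is exponential in the sum of the step sizes, so it does not exclude divergence. Second, $k$ was chosen empirically, and the best value was the largest in the range considered (Allouah et al., 2025, Appendix A.1). This suggests a question: *How many gradients must be clipped to prevent divergence, and what does clipping them cost?*

We answer it for smooth, strongly convex local losses with condition number $\chi$. On this class, the existing theory of Robust-DGD covers $f/n=O(1/\chi)$. Comparisons with earlier work are given in Section 6.

**Main results & contributions.**

*(1) The optimal breakdown point.* For a rule that commutes with translations and scalings, stability is decided by one number, the best constant in its bounded-output inequality. The optimal breakdown point of such rules, and of symmetric rules, is $2\sqrt\chi/(1+\sqrt\chi)^2$. This value is exact when $f$ divides $n$, and plain GM attains it.

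*(2) A small robustness coefficient causes divergence.* Each of the four classical rules, preceded by NNM, diverges once $f/n$ is of order $1/\chi$. ARC changes this by at most a constant factor. The cause is not specific to NNM: every equivariant rule with a small coefficient $\kappa$ diverges once $\chi f^2/n^2\gtrsim\kappa+k/n$, where $k$ gradients are clipped.

*(3) Clipping more is an optimal remedy.* With $k\asymp f+\chi f^2/n$, the same pipelines converge at the rate of ordinary gradient descent, up to $f/n\asymp1/\sqrt\chi$. Their robustness coefficient matches our lower bound throughout this range.

## 2 Problem Statement and Relevant Background

Let $1\le f<n/2$, and write $h=n-f$ and $\delta=f/h$. An unknown set $\mathcal H$ of $h$ workers is honest. Each honest loss $\mathcal L_i:\mathbb R^d\to\mathbb R$ is $\mu$-strongly convex and $L$-smooth, with $0<\mu<L$. Let $\theta^*$ minimize the average honest loss, and set

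$$\chi=\frac L\mu,\qquad \rho=\frac{\chi-1}{\chi+1},\qquad g_i^*=\nabla\mathcal L_i(\theta^*),\qquad \sigma^2=\frac1h\sum_{i\in\mathcal H}\|g_i^*\|^2 .$$

Thus $\sigma=0$ means that the honest losses have a common minimizer. Given a rule $\mathbf F:(\mathbb R^d)^n\to\mathbb R^d$ and a step size $\gamma$, Robust-DGD iterates

$$\theta_{t+1}=\theta_t-\gamma\,\mathbf F\big(g_t^{(1)},\dots,g_t^{(n)}\big).$$

Honest workers send $g_t^{(i)}=\nabla\mathcal L_i(\theta_t)$, and the others send arbitrary vectors.

**Definition 2.1.** Fix $n,f,d,\mu,L$.

- A rule is *stable* if there are $\gamma>0$ and $N<\infty$ such that $\limsup_t\|\theta_t-\theta^*\|\le N\sigma$ for all losses, initial models and attacks.
- It *diverges* if there are quadratic losses with $\sigma=0$, a model $\theta_1\ne\theta^*$ and $a>0$ such that, for every $\gamma>0$, some attack gives $\|\theta_{t+1}-\theta^*\|=(1+a\gamma)^t\|\theta_1-\theta^*\|$ for all $t$.
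- It *stalls* if, on some problem with $\sigma=0$, an attack keeps all iterates at $\theta_1\neq\theta^*$ for every $\gamma$.
- It is *inward* if, whenever $\sigma=0$, its output at any model $\theta$ and under any attack has nonnegative inner product with $\theta-\theta^*$.

A rule that diverges or stalls is not stable. We use *breakdown point* for the fraction $f/n$ at which stability is lost.

**Aggregation rules.** Write $\bar x_S$ for the mean of $(x_i)_{i\in S}$. A rule is *$(f,\kappa)$-robust* if, for all inputs and all $S\subseteq[n]$ of size $h$,

$$\|\mathbf F(x_1,\dots,x_n)-\bar x_S\|^2\le\frac\kappa h\sum_{i\in S}\|x_i-\bar x_S\|^2 .$$

NNM replaces each input by the mean of its $h$ nearest inputs, itself included. We call $\mathbf{CWTM}\circ\mathbf{NNM}$, $\mathbf{CWMed}\circ\mathbf{NNM}$, $\mathbf{GM}\circ\mathbf{NNM}$ and $\mathbf{MK}\circ\mathbf{NNM}$ the *standard rules*.

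A rule is *equivariant* if $\mathbf F(sx_1+v,\dots,sx_n+v)=s\mathbf F(x_1,\dots,x_n)+v$ for all $s>0$ and $v\in\mathbb R^d$. All the rules above are equivariant. Here ties are broken by index, and GM returns the midpoint of its set of minimizers.

A rule is *symmetric* if it ignores the order of its inputs and commutes with signed permutations of the coordinates. All the rules above are symmetric if ties in NNM and MK are instead split evenly.

**Adaptive clipping.** For $0\le k<n$, the map $\mathbf{ARC}_k$ finds the $(k+1)$-th largest input norm $C$ and rescales every longer input to norm $C$. So $\mathbf{ARC}_0$ is the identity, and the original ARC has $k\le 2f-1$. Composing with $\mathbf{ARC}_k$ preserves symmetry, but in general not equivariance.

**Lemma 2.2 (Known results).**

1. (Allouah et al., 2023a.) Every $(f,\kappa)$-robust rule has $\kappa\ge f/(n-2f)\ge\delta$. If $n\ge5f$, then CWTM and CWMed are $(f,8)$-robust, and the standard rules are $(f,O(\delta))$-robust.
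2. (Allouah et al., 2025, Lemma B.1.) If $\mathbf F$ is $(f,\kappa)$-robust and $k<h$, then $\mathbf F\circ\mathbf{ARC}_k$ is $(f,\kappa+\frac k{h-k})$-robust.
3. (Allouah et al., 2023b, Proposition 1 and Theorem 2.) An $(f,\kappa)$-robust rule is stable if $\kappa(2\chi-1)<1$.

In particular, the standard rules are stable when $f/n$ is below a small multiple of $1/\chi$, with or without the original ARC.

**Geometry of honest gradients.** The following standard fact describes which gradients an honest worker can send.

**Lemma 2.3.** Let $\Delta=\theta-\theta^*$ and $c=\frac{L+\mu}2\Delta$. For honest $i$, the vector $u_i=\nabla\mathcal L_i(\theta)-g_i^*$ satisfies

$$(L+\mu)\langle u_i,\Delta\rangle\ge\|u_i\|^2+\mu L\|\Delta\|^2,\qquad\text{equivalently}\qquad\|u_i-c\|\le\rho\|c\|.\tag{1}$$

Conversely, if $c\neq0$, every $g$ with $\|g-c\|\le\rho\|c\|$ is the gradient at $\theta$ of a $\mu$-strongly convex, $L$-smooth quadratic minimized at $\theta^*$.

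## 3 Bounded Output and the Breakdown Point

Let $\omega(\mathbf F)\in[0,\infty]$ be the smallest constant such that, for all inputs and all $S$ of size $h$,

$$\|\mathbf F(x_1,\dots,x_n)\|\le\omega(\mathbf F)\max_{i\in S}\|x_i\| .$$

The bounded output property of ARC (Allouah et al., 2025, Lemma 5.1) is the statement $\omega\le1$. For equivariant rules, $\omega$ determines stability except on the boundary $\rho\,\omega=1$.

**Theorem 3.1.** An equivariant rule $\mathbf F$ is stable if $\rho\,\omega(\mathbf F)<1$, and diverges if $\rho\,\omega(\mathbf F)>1$.

This might suggest that ARC never diverges. However, ARC obtains $\omega\le1$ by giving up equivariance. It controls balls centered at the origin, whereas the ball in (1) is centered at $c$.

We next identify the best possible threshold. Define

$$\mathsf{BP}_\chi=\frac{2\sqrt\chi}{(1+\sqrt\chi)^2}.$$

**Theorem 3.2.**

1. If $f/n<\mathsf{BP}_\chi$, then GM is stable.
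2. Let $m=\lceil n/f\rceil$ and $d\ge m-1$. If $1/m>\mathsf{BP}_\chi$, then every equivariant rule diverges.
3. Let $d\ge2n^2/f^2$. Suppose that $f/n\ge2\,\mathsf{BP}_\chi$, or that $f$ divides $n$ and $f/n\ge\mathsf{BP}_\chi$. Then every symmetric rule stalls.

Part 1 combines Theorem 3.1 with an inequality of Minsker (2015). Part 3 also covers symmetric rules preceded by $\mathbf{ARC}_k$, for every $k$. Proofs for Sections 2 and 3 are in Appendix A.

## 4 Divergence of Order-Optimal Aggregation

We begin with an explicit two-dimensional attack on the standard rules.

**Theorem 4.1.** Let $\mathbf F$ be a standard rule, $d\ge2$, and $q=\max\{k+1,f\}\le h/2$. Then $\mathbf F\circ\mathbf{ARC}_k$ diverges if

$$\chi-1>\frac{4(2q-f)\,h}{f^2}.$$

Without clipping, this gives divergence for $\frac4{\chi+3}<\frac fn\le\frac13$. With the original ARC, it gives divergence for $\frac{12}{\chi+11}<\frac fn\le\frac15$. Both breakdown points are therefore $\Theta(1/\chi)$. In particular, NNM improves the robustness coefficient of GM but lowers its breakdown point quadratically.

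One might hope to avoid this with a better rule. The next theorem shows that the small coefficient is itself the cause.

**Theorem 4.2.** Let $\mathbf F$ be any $(f,\kappa)$-robust rule, and let $\nu=\max\{\kappa,(k+1)/h\}$. Suppose that

$$\nu\le\frac1{68},\qquad d\ge\frac{17\nu}\delta+2,\qquad\chi\ge\frac{2000\,\nu}{\delta^2}.$$

Then $\mathbf F\circ\mathbf{ARC}_k$ is not inward. If $\mathbf F$ is equivariant, then $\mathbf F\circ\mathbf{ARC}_k$ diverges.

The first conclusion assumes nothing about $\mathbf F$ beyond robustness, so it covers any clipping scheme applied before or after aggregation. For order-optimal rules with $k=O(f)$, we have $\nu=O(\delta)$. The theorem then applies in constant dimension as soon as $\chi\delta$ exceeds a constant.

**A trade-off between two notions of robustness.** Take $k=0$ and $\chi=2000\kappa/\delta^2$. Theorems 3.1 and 4.2 give $\omega\ge1/\rho\ge1+2/\chi$. Hence every equivariant rule with $\kappa\le1/68$, in dimension at least $17\kappa/\delta+2$, satisfies

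$$\kappa\,(\omega-1)\ge\frac{\delta^2}{1000}.$$

**Influence of initialization and momentum.** The attacks are scale invariant, so divergence can start arbitrarily close to $\theta^*$. They also succeed when workers send momenta instead of gradients (Appendix A.2). The exponential growth allowed by the analysis of ARC (Allouah et al., 2025, Lemma C.3) thus does occur.

Proofs for this section are in Appendix B.

## 5 Improved Guarantee of Robust-DGD with More Clipping

Our positive result needs one property of the rule applied after clipping. For all inputs and all $S$ of size $h$, we require

$$\|\mathbf F(y_1,\dots,y_n)-\bar y_S\|\le\lambda\,\delta\max_{i\in[n]}\|y_i\| .\tag{2}$$

**Lemma 5.1.** The plain average satisfies (2) with $\lambda=2$. If $n\ge5f$, every standard rule satisfies (2) with $\lambda=6$.

**Theorem 5.2.** Let $\mathbf F$ satisfy (2), and suppose that

$$\max\Big\{2f,\ \frac{16\lambda^2\chi f^2}h\Big\}\le k\le\frac h2 .$$

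Then $\mathbf F\circ\mathbf{ARC}_k$ is inward. For $0<\gamma\le1/(8L)$ and every attack, its iterates satisfy

$$\|\theta_{t+1}-\theta^*\|^2\le\Big(1-\frac{\gamma\mu}8\Big)^t\|\theta_1-\theta^*\|^2+72(1+\lambda)^2\,\frac kh\,\frac{\sigma^2}{\mu^2}.$$

The intuition is clearest when $\sigma=0$. At distance $r$ from $\theta^*$, the adversaries push outward with total force of order $fC$. Every unclipped honest gradient pulls inward with force at least $\mu r$. About $k$ honest gradients have norm at least $C$, and by (1) each of them still pulls with force of order $C^2/(Lr)$ after clipping. By the AM–GM inequality, the total pull is at least of order $C\sqrt{kn/\chi}$. This exceeds the push when $k\gtrsim\chi f^2/n$.

Combining these results with Section 4 answers our question.

**Corollary 5.3.** Let $\mathbf F$ be a standard rule.

1. Let $d\ge2$ and $2f\le k\le h/2-1$. Then $\mathbf F\circ\mathbf{ARC}_k$ is stable if $k\ge576\,\chi f^2/h$, and diverges if $k+1<(\chi-1)f^2/(8h)$.
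2. Let $\chi\delta^2$ be below a small absolute constant, and let $d\ge\chi\delta+2$. The infimum of the robustness coefficients of inward rules is $\Theta(\delta+\chi\delta^2)$. This order is attained by $\mathbf F\circ\mathbf{ARC}_k$ with $k=\lceil\max\{2f,576\chi f^2/h\}\rceil$.

**Influence of $k$.** The choice $k=\lfloor h/2\rfloor$ needs no knowledge of $\chi$ and already tolerates $f/n=\Omega(1/\sqrt\chi)$. Smaller admissible values of $k$ give a smaller error term. At the other extreme, clipping nearly all gradients attains $\mathsf{BP}_\chi$ up to a factor that tends to $1$ as $\chi\to\infty$.

**Proposition 5.4.** The average composed with $\mathbf{ARC}_{h-1}$ is stable if $\frac f{n-2f}<\frac{2\sqrt\chi}{1+\chi}$.

**Practical scope.** The constants in Theorems 4.2 and 5.2 are large and have not been optimized. The other results are informative for small systems. Take $n=11$ and $f=1$, a setting used by Allouah et al. (2025).

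| Rule | Conclusion |
|---|---|
| Standard rule, no clipping | diverges for $\chi>41$ |
| Standard rule with the original ARC | diverges for $\chi>121$ |
| Average with $\mathbf{ARC}_9$ | stable for $\chi\le321$ |
| GM alone | stable for $\chi\le397$ |
| Any symmetric rule, in high dimension | stalls for $\chi\ge398$ |

Proofs for this section are in Appendix C.

## 6 Related Work

The closest work is that of Allouah et al. (2025), from which we take the clipping operator, the bounded output property and Lemma 2.2(2). Our results are consistent with their guarantee, which concerns runs with a bounded sum of step sizes. Gaucher et al. (2025) clip at the $2f$-th largest norm for robust gossip. Clipping at a fixed quantile is common in private learning (Andrew et al., 2021). We know of no earlier result relating the number of clipped gradients to the condition number.

Conditions of the form $f/n=O(1/\chi)$ appear in Gupta and Vaidya (2020) and Liu et al. (2021). Allouah et al. (2023b) explain them through a breakdown point of $1/(2+B^2)$ under $(G,B)$-gradient dissimilarity, where $B^2=2\chi-1$ for our problems. Those works require strong convexity only of averages of losses. We require it of each honest loss, as holds for convex models with weight decay. This is why we can exceed their threshold without contradicting their lower bound.

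Ruan et al. (2026) show that guarantees stated in terms of $\kappa$ are tight by constructing a bad robust rule. Theorem 4.2 instead applies to every rule with the given coefficient. Boudou et al. (2026) show that non-affine aggregation fails to preserve the monotonicity of convex gradients. Inwardness is weaker than monotonicity, since it compares a model only with the minimizer. Non-affine rules can have it, and we determine at what cost.

Several ingredients are classical. The bound on $\omega(\mathbf{GM})$ is Lemma 2.1 of Minsker (2015), which Chen et al. (2017) used in a contraction argument for i.i.d. data. Viewing (1) as a sector condition is standard in the control-theoretic analysis of optimization (Lessard et al., 2016). The simplex configuration in Theorem 3.2 is the familiar obstruction to Byzantine agreement within the honest convex hull (Mendes et al., 2015).

## 7 Conclusion & Discussion

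Clipping about $2f$ gradients preserves the order of the robustness coefficient, but also the order $1/\chi$ of the breakdown point. Clipping $\Theta(\chi f^2/n)$ gradients extends stability up to the optimal order $1/\sqrt\chi$. It increases the coefficient by no more, up to constants, than any inward rule must.

These thresholds concern gradient aggregation. A different protocol can avoid them on strongly convex problems: for instance, the server could take the geometric median of the workers' own minimizers. We report no experiments and make no claim about neural networks.

**Future direction.** For rules that are not of the form $\mathbf F\circ\mathbf{ARC}_k$ with $\mathbf F$ equivariant, Theorem 4.2 gives one outward step and not a divergent trajectory. We do not know whether such a rule can have $\kappa=O(f/n)$ and remain stable up to $f/n\asymp1/\sqrt\chi$ while occasionally stepping outward.

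## A Proofs for Sections 2 and 3

### A.1 Proof of Lemma 2.3

The first inequality in (1) is Theorem 2.1.12 of Nesterov (2004). Completing the square gives the second.

For the converse, take a symmetric orthogonal matrix that sends $c$ to the direction of $g-c$, namely a reflection or the identity. Multiply it by $\|g-c\|/\|c\|$ to get a symmetric matrix $Q$ with $\|Q\|\le\rho$ and $Qc=g-c$. Then $A=\frac{L+\mu}2(I+Q)$ has spectrum in $[\mu,L]$ and satisfies $A\Delta=g$. The quadratic with Hessian $A$ and minimizer $\theta^*$ is as required. ∎

### A.2 From one configuration to a divergent trajectory

**Lemma A.1.** Let $\mathbf F$ be equivariant and $z=\mathbf F(x_1,\dots,x_n)$. Assume the following.

1. There are $c\in\mathbb R^d$ and $S$ of size $h$ with $\max_{i\in S}\|x_i-c\|<\rho\|z-c\|$.
2. For every $o$ in a neighborhood of $z$, at least $k+1$ indices attain $\max_{i\in[n]}\|x_i-o\|$.

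Then $\mathbf F\circ\mathbf{ARC}_k$ diverges.

*Proof.* Let $o=z+s(c-z)$. Choose $s\in(0,1)$ so small that $o$ lies in the given neighborhood and $\max_{i\in S}\|x_i-c\|\le\rho\|c-o\|$. Set

$$\mathcal H=S,\qquad\theta^*=0,\qquad\theta_1=\frac{2(c-o)}{L+\mu}.$$

By Lemma 2.3, there are admissible quadratics minimized at $0$ whose gradients at $\theta_1$ are $x_i-o$, for $i\in S$.

Suppose that $\theta_t=\tau\theta_1$ with $\tau>0$. Each honest worker sends $\tau(x_i-o)$, and we let each adversarial worker $i$ send $\tau(x_i-o)$ too. The $k+1$ largest norms are equal, so $\mathbf{ARC}_k$ changes nothing. By equivariance, the aggregate is

$$\tau(z-o)=-\tau\frac s{1-s}(c-o)=-a\,\theta_t,\qquad a=\frac{s(L+\mu)}{2(1-s)}>0 .$$

Hence $\theta_{t+1}=(1+a\gamma)\theta_t$, and the claim follows by induction. ∎

Now suppose that workers send momenta with parameter $\beta\in[0,1)$, initialized at zero. If $\theta_t=\tau_t\theta_1$ so far, the honest messages are $\bar\tau_t(x_i-o)$ for a common $\bar\tau_t\ge(1-\beta)\tau_t$. The adversary uses the same multiple, which gives $\tau_{t+1}\ge(1+a\gamma(1-\beta))\tau_t$.

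### A.3 Proof of Theorem 3.1

Write $\omega=\omega(\mathbf F)$. If $\rho\omega>1$, some inputs and some $S$ satisfy $\max_{i\in S}\|x_i\|<\rho\|\mathbf F(x_1,\dots,x_n)\|$. Apply Lemma A.1 with $c=0$ and $k=0$.

If $\rho\omega<1$, take $\gamma=2/(L+\mu)$ and $c=(\theta_t-\theta^*)/\gamma$. Equivariance and (1) give

$$\|\theta_{t+1}-\theta^*\|=\gamma\big\|\mathbf F(g_t^{(1)}-c,\dots,g_t^{(n)}-c)\big\|\le\rho\omega\|\theta_t-\theta^*\|+\gamma\omega\max_{i\in\mathcal H}\|g_i^*\| .$$

Since $\max_{i\in\mathcal H}\|g_i^*\|\le\sqrt h\,\sigma$, the rule is stable. ∎

### A.4 Proof of Theorem 3.2

For $t\in(0,1)$, the sign of $t-\mathsf{BP}_\chi$ equals the sign of

$$\frac t{1-t}-\frac{2\sqrt\chi}{1+\chi}=\frac t{1-t}-\sqrt{1-\rho^2}.\tag{3}$$

**Part 1.** We recall Minsker's argument. Let $z$ be a geometric median, and suppose that $\|x_i\|\le R<\|z\|$ for all $i\in S$. Move $z$ toward the origin at unit speed. Its distance to each $x_i$ with $i\in S$ decreases at rate at least $\sqrt{1-R^2/\|z\|^2}$. Every other distance increases at rate at most $1$. Minimality of $z$ gives $h\sqrt{1-R^2/\|z\|^2}\le f$, and therefore

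$$\omega(\mathbf{GM})\le(1-\delta^2)^{-1/2}.$$

By (3), $f/n<\mathsf{BP}_\chi$ means $\rho^2<1-\delta^2$. Theorem 3.1 now applies.

**Part 2.** Let $v_1,\dots,v_m$ be unit vectors with pairwise inner products $-1/(m-1)$. They sum to zero. For $c_j=-(m-1)v_j$ and $l\neq j$,

$$\|v_l-c_j\|^2=\big(1-(m-1)^{-2}\big)\|c_j\|^2.\tag{4}$$

Split the workers into $m$ groups of size at most $f$, and give $v_l$ to group $l$. The output $z$ satisfies $\langle z,v_j\rangle\ge0$ for some $j$, and then $\|z-c_j\|\ge\|c_j\|$. Choose $S$ disjoint from group $j$. If $1/m>\mathsf{BP}_\chi$, then (3) and (4) give $\max_{i\in S}\|x_i-c_j\|<\rho\|z-c_j\|$. Apply Lemma A.1 with $k=0$.

**Part 3.** If $f$ divides $n$, let $s=f$. Otherwise let $s=\lceil f/2\rceil$. Put $m=\lfloor n/s\rfloor$. In both cases,

$$1/m\ge\mathsf{BP}_\chi,\qquad s+(n-ms)\le f,\qquad\tbinom m2\le d.$$

Label $\binom m2$ coordinate vectors as $e_{jl}$ for $j<l$, and set $e_{lj}=-e_{jl}$. The vectors $v_j=(m-1)^{-1/2}\sum_{l\ne j}e_{jl}$ have unit norm and pairwise inner products $-1/(m-1)$. Give each $v_j$ to $s$ workers, and give $0$ to the remaining workers.

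Let $z$ be the output of a symmetric rule. Exchanging the labels $j$ and $l$ is a signed permutation of the coordinates. It preserves the multiset of inputs, so it fixes $z$. It also negates $e_{jl}$, so $\langle z,e_{jl}\rangle=0$. Sign changes in the unused coordinates show that these vanish too. Hence $z=0$.

Choose $\mathcal H$ to avoid the workers holding $v_m$ or $0$. By (3) and (4), all honest inputs lie within $\rho\|c_m\|$ of $c_m$. By Lemma 2.3, they are the gradients at $\theta_1=2c_m/(L+\mu)$ of admissible quadratics minimized at $0$. If the adversaries repeat their inputs, the model stays at $\theta_1$ forever. ∎

## B Proofs for Section 4

### B.1 Proof of Theorem 4.1

Let $Q=2q-f\ge f$, $\alpha=f/(2Q)\le1/2$ and $b=\sqrt{1-\alpha^2}$. Let $r\in(1/2,1)$ be chosen later. In the first two coordinates, take the following inputs:

- $q$ copies of $(\alpha,b)$ and $q$ copies of $(\alpha,-b)$, which we call *outer*;
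- $h-2q$ copies of $0$;
- $f$ copies of $(-r,0)$.

Let $S$ consist of the first two kinds. They lie on the sphere with center $c=(Q/f,0)$ and radius $Q/f$.

**Every neighborhood discards $f$ outer inputs.** Seen from $0$ or from $(-r,0)$, the outer inputs are strictly the farthest. Seen from an outer input, the opposite outer group is at distance $2b\ge\sqrt3$. This is strictly farther than $0$. It is also strictly farther than $(-r,0)$, because $(\alpha+r)^2<9/4\le3b^2$. Since $q\ge f$, the claim follows, however ties are broken.

**The output lies outside the enlarged ball.** All NNM outputs therefore have the same first coordinate,

$$z_1=\frac{Q\alpha-fr}h=-\delta\Big(r-\frac12\Big)<0 .$$

So does the final output $z$, since CWTM and CWMed act coordinate-wise and GM and MK return convex combinations. Hence $\|z-c\|\ge Q/f+\delta(r-1/2)$. The first assumption of Lemma A.1 holds provided that

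$$\delta\Big(r-\frac12\Big)>\frac Qf\cdot\frac{1-\rho}\rho=\frac{2Q}{f(\chi-1)}.$$

By the hypothesis on $\chi$, this is true for $r$ close enough to $1$.

**Clipping is inactive.** One outer group has negative inner product with $z$, so its squared distance from $z$ exceeds $1+\|z\|^2$. The non-outer inputs have squared distances $\|z\|^2$ and $r^2+2rz_1+\|z\|^2$, which are both smaller. Thus, for every $o$ near $z$, an outer group attains the largest distance from $o$. Each outer group has at least $k+1$ identical members, so Lemma A.1 applies. ∎

### B.2 Proof of Theorem 4.2

The idea is to make robustness pull the output toward $M$ small groups. The output then points outward for some choice of which group is adversarial.

**Step 1: the inputs.** Let $M=\lceil16\nu/\delta\rceil$ and $p=M\delta$. Since $\nu\ge\kappa\ge\delta$, we have $M\ge16$ and $16\nu\le p\le17\nu\le1/4$. Let $\beta=\sqrt{p/3}<0.29$. As $d\ge M+2$, we can choose orthonormal vectors $w,e_0,e_1,\dots,e_M$. Set $x_i=\beta e_0+y_i$, where

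- $y_i=w+e_j$ for the $f$ workers of group $j$, for $j=1,\dots,M$;
- $y_i=-3w$ for $k+1$ workers, which we call *anchors*;
- $y_i=0$ for all other workers.

The groups and anchors use at most $(p+\nu)h\le h$ workers. So at least $f$ workers have $y_i=0$.

**Step 2: robustness locates the output.** Let $z=\mathbf F(x_1,\dots,x_n)$, and let $S_0$ omit $f$ workers with $y_i=0$. Using $(k+1)/h\le p/16$, we get

$$\langle\bar y_{S_0},w\rangle\ge\frac{13p}{16},\qquad\|\bar y_{S_0}\|^2\le M\delta^2+p^2\le\frac{17p^2}{16},\qquad\frac1h\sum_{i\in S_0}\|y_i\|^2\le\frac{41p}{16}.$$

Since $\kappa\le p/16$, robustness gives $\|z-\bar x_{S_0}\|\le\sqrt{41}\,p/16\le0.41p$. Consequently,

$$\langle z,w\rangle\ge0.4p,\qquad\langle z,e_0\rangle\le\beta+0.41p,\qquad\|z-\beta e_0\|\le1.45p<0.37.\tag{5}$$

**Step 3: choosing the adversarial group.** Let $j\in[M]$ maximize $\langle z,e_j\rangle$, and let $S$ be the complement of group $j$. Define

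$$v=-w+2\sum_{l\in[M]\setminus\{j\}}(e_l-e_j),\qquad c=\beta e_0+\tfrac32v .$$

Then $\|v\|=2M-1$. By the choice of $j$ and (5), $\langle z,v\rangle\le-0.4p$. Therefore

$$\langle z,c\rangle\le\beta^2+0.41\beta p-0.6p\le\big(\tfrac13+0.12-0.6\big)p<0.\tag{6}$$

**Step 4: the inputs in $S$ are valid honest gradients.** For $i\in S$, the pair $(\|y_i\|^2,\langle y_i,v\rangle)$ is $(2,1)$, $(9,3)$ or $(0,0)$. In each case $\|y_i\|^2\le3\langle y_i,v\rangle$. Hence

$$\|x_i-c\|=\|y_i-\tfrac32v\|\le R:=\tfrac32\|v\|<3M .$$

Also $\|c\|^2=R^2+\beta^2$. Using $\nu/\delta^2\ge1$,

$$\frac{R^2}{\beta^2}\le\frac{27p}{\delta^2}\le\frac{459\,\nu}{\delta^2}\le\frac{\chi-2}4\le\frac{(\chi-1)^2}{4\chi}=\frac{\rho^2}{1-\rho^2}.$$

This rearranges to $R\le\rho\|c\|$.

**Step 5: clipping is inactive.** Suppose that $\|o-\beta e_0\|\le3/4$. The anchors are at distance at least $9/4$ from $o$. Every other input is at distance at most $\sqrt2+3/4<9/4$. So the $k+1$ anchors are the farthest inputs from $o$. This applies to $o=0$ and, by (5), to every $o$ near $z$.

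**Conclusion.** By Step 4 and Lemma 2.3, the $x_i$ with $i\in S$ are the gradients at $\theta=2c/(L+\mu)$ of admissible quadratics minimized at $0$. By Step 5, the output of $\mathbf F\circ\mathbf{ARC}_k$ is $z$. By (6), the rule is not inward.

Moreover, (6) implies $\|z-c\|>\|c\|$, so $\max_{i\in S}\|x_i-c\|<\rho\|z-c\|$. If $\mathbf F$ is equivariant, this and Step 5 are the assumptions of Lemma A.1. ∎

## C Proofs for Section 5

### C.1 Proof of Lemma 5.1

Let $C=\max_i\|y_i\|$. The average differs from $\bar y_S$ by $\frac fn(\bar y_{[n]\setminus S}-\bar y_S)$, which has norm at most $2\delta C$.

Each NNM output averages a set of $h$ inputs that differs from $S$ by at most $f$ exchanges. So each lies within $2\delta C$ of $\bar y_S$. The same holds for their convex combinations, which covers GM and MK.

For any $(f,\kappa)$-robust rule, the Cauchy–Schwarz inequality gives

$$\|\mathbf F(x_1,\dots,x_n)\|\le\|\bar x_S\|+\Big(\frac\kappa h\sum_{i\in S}\|x_i-\bar x_S\|^2\Big)^{1/2}\le\sqrt{1+\kappa}\,\max_{i\in S}\|x_i\| .$$

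By Lemma 2.2(1), CWTM and CWMed thus have $\omega\le3$. By equivariance, their outputs after NNM lie within $6\delta C$ of $\bar y_S$. ∎

### C.2 Proof of Theorem 5.2

Fix an iteration. Write $\Delta=\theta_t-\theta^*$ and $r=\|\Delta\|$. Let $C$ be the clipping threshold, $y_1,\dots,y_n$ the clipped inputs, and $R=\mathbf F(y_1,\dots,y_n)$. All sums below run over $\mathcal H$.

For honest $i$, we have $y_i=s_i(u_i+g_i^*)$, with $u_i$ as in Lemma 2.3 and $s_i\in[0,1]$. At most $k$ of the $s_i$ differ from $1$. Define

$$P=\frac1h\sum s_iu_i,\qquad D^2=\frac1h\sum s_i\|u_i\|^2 .$$

**The honest pull.** The Cauchy–Schwarz inequality gives $\|P\|\le D$. Since $\sum s_i\ge h-k\ge h/2$ and $L+\mu\le2L$, inequality (1) gives

$$\langle P,\Delta\rangle\ge\frac\mu4r^2+\frac{D^2}{2L}.\tag{7}$$

**The clipping bias.** Since $\sum g_i^*=0$,

$$\|\bar y_{\mathcal H}-P\|=\Big\|\frac1h\sum(1-s_i)g_i^*\Big\|\le\sqrt{k/h}\;\sigma .$$

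**The adversarial push.** At least $k+1-f\ge k/2$ honest clipped vectors have norm exactly $C$. Also $\|y_i\|\le\sqrt{s_i}\,\|u_i\|+\|g_i^*\|$. By Minkowski's inequality,

$$C\sqrt{\frac k{2h}}\le\Big(\frac1h\sum\|y_i\|^2\Big)^{1/2}\le D+\sigma .$$

Hence (2) yields $\|R-\bar y_{\mathcal H}\|\le\eta(D+\sigma)$, where $\eta^2=2\lambda^2f^2/(hk)$. The two lower bounds on $k$ give $\eta^2\le\lambda^2k/h$ and $\eta^2\le1/(8\chi)$. With $E=(1+\lambda)\sqrt{k/h}\,\sigma$, we obtain

$$\|R-P\|\le\eta D+E.\tag{8}$$

**One step.** We have $\eta Dr\le\frac{D^2}{4L}+\eta^2Lr^2\le\frac{D^2}{4L}+\frac\mu8r^2$. Then (7) and (8) give

$$\langle R,\Delta\rangle\ge\frac\mu8r^2+\frac{D^2}{4L}-Er,\qquad\|R\|^2\le2(1+\eta)^2D^2+2E^2\le4D^2+2E^2 .$$

When $\sigma=0$, the first inequality shows that the rule is inward. In general,

$$\|\Delta-\gamma R\|^2\le\Big(1-\frac{\gamma\mu}4\Big)r^2-\gamma\Big(\frac1{2L}-4\gamma\Big)D^2+2\gamma Er+2\gamma^2E^2 .$$

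Using $\gamma\le1/(8L)$ and $2Er\le\frac\mu8r^2+\frac8\mu E^2$, we get

$$\|\theta_{t+1}-\theta^*\|^2\le\Big(1-\frac{\gamma\mu}8\Big)r^2+\frac{9\gamma E^2}\mu .$$

Iterating this inequality gives the stated bound. ∎

### C.3 Proof of Corollary 5.3

In Part 1, the range of $k$ implies $n\ge5f$. Stability follows from Theorem 5.2 with $\lambda=6$. Divergence follows from Theorem 4.1 with $q=k+1$.

In Part 2, $\delta$ is small because $\chi>1$. The stated $k$ then satisfies $k\le h/2$ and $k/h=O(\delta+\chi\delta^2)$. The rule is inward by Theorem 5.2, and its coefficient is $O(\delta+\chi\delta^2)$ by Lemma 2.2.

Conversely, let an inward rule be $(f,\kappa)$-robust, so that $\kappa\ge\delta\ge1/h$. If $\kappa\le\chi\delta^2/2000$, all assumptions of Theorem 4.2 hold with $k=0$ and $\nu=\kappa$, which is a contradiction. Hence $\kappa\ge\max\{\delta,\chi\delta^2/2000\}$. ∎

### C.4 Proof of Proposition 5.4

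Keep the notation $\Delta,r,u_i,C,R$. Write $g_i=u_i+g_i^*$ and $b=\max_{i\in\mathcal H}\|g_i^*\|$. Choose $\alpha$ with $\frac f{n-2f}<\alpha<\frac{2\sqrt\chi}{1+\chi}$.

By (1) and the AM–GM inequality, $\langle u_i,\Delta\rangle\ge\frac{2\sqrt\chi}{1+\chi}\|u_i\|r$. Also $\mu r\le\|u_i\|\le Lr$. So there is $N$, depending only on $\alpha,\mu,L$, such that $r\ge Nb$ implies

$$\langle g_i,\Delta\rangle\ge\alpha\|g_i\|r\qquad\text{and}\qquad\mu r/2\le\|g_i\|\le2Lr\qquad\text{for all }i\in\mathcal H .$$

The threshold $C$ is the $(f+1)$-th smallest input norm. It therefore lies between the smallest and largest honest norms, and at least $n-2f$ honest inputs have norm at least $C$. For $r\ge Nb$, it follows that

$$n\langle R,\Delta\rangle\ge\big((n-2f)\alpha-f\big)\frac{\mu r^2}2,\qquad\|R\|\le2Lr .$$

For a small enough fixed $\gamma$, the distance to $\theta^*$ thus shrinks by a fixed factor whenever $r\ge Nb$.

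If $r<Nb$, then $\|R\|\le C\le Lr+b$, so the next distance is at most $(N+\gamma LN+\gamma)b$. The limit superior of the distance is therefore at most this quantity. Since $b\le\sqrt h\,\sigma$, the rule is stable. ∎
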